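\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\one{\mathbf 1}

\begin{document}
\title{Square-Root Regret for Hierarchical Inference in Polylogarithmic Space, and an $n^{2/3}$ Barrier for General Offloading Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hierarchical Inference (HI), an edge device either accepts the output of a small local model or offloads the sample to a large model. It learns whether the local output was correct only when it offloads. On an arbitrary sequence of $n$ samples, the HIL-N algorithm of Moothedath, Champati and Gross has regret of order $n^{2/3}$ against the best confidence threshold. Generic bandit algorithms attain the rate $\sqrt n$, but both approaches keep a weight for each confidence value. We propose HIL-R, which for $b$-bit confidences has regret $O(b^{3/2}\sqrt n)$ on every fixed sequence and needs only $O(b\log^2 n)$ words of memory and operations per sample. This regret is within a factor $O(b)$ of the best possible with full feedback and unlimited memory. The guarantee extends to class-dependent thresholds and to decision trees on several scores. We then show that efficient square-root regret does not extend to general rules. Suppose that a class of $N$ rules is accessed through an exact optimisation oracle and that errors may depend on past decisions. Then polynomially many oracle calls cannot bring the regret below $n^{2/3-\delta}$, for any fixed $\delta>0$. This holds even if all model outputs are known in advance and $\log N$ is polylogarithmic in $n$. The exponent is tight, and it drops to $1/2$ with either full feedback or unlimited computation.
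\end{abstract}

\section{Introduction}
An Edge Device (ED), such as a microcontroller, has room for a small classifier (S-ML), while an Edge Server (ES) can host a large and accurate one (L-ML). Under HI, the ED runs the S-ML on every sample and uses its confidence to decide whether to offload. Moothedath, Champati and Gross~\cite{hil} posed the choice of the confidence threshold as an online learning problem on an arbitrary sequence of $n$ samples. With full feedback they obtained regret $O(\sqrt{n\ln(1/\lambda_{\min})})$, where $\lambda_{\min}$ is the smallest gap between distinct confidences. The realistic scenario is \emph{no-local feedback}, in which an accepted inference is never checked. There, their algorithm HIL-N has regret $O(n^{2/3}\ln^{1/3}(1/\lambda_{\min}))$. Both algorithms maintain up to $O(\min\{n,1/\lambda_{\min}\})$ weights.

The learner runs on the ED, so its memory and running time matter along with its regret. The rate $\sqrt n$ alone follows from known bandit algorithms, at the price of $1/\lambda_{\min}$ weights. Work on lowering the complexity has assumed a stochastic model for the errors, and it still stores a record for every confidence value~\cite{lcb}. We therefore ask whether a device with very limited resources can reach square-root regret without statistical assumptions.

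The answer depends on the family of offloading rules. Our contributions are the following.
\begin{itemize}
\item We propose HIL-R (HI Learning with Rent). Against thresholds, it has regret $O(\sqrt n\,\ln^{3/2}(1/\lambda_{\min}))$ under no-local feedback. Its memory and time per sample are $O(\ln(1/\lambda_{\min})\ln^2 n)$. To our knowledge, this is the first near-optimal regret bound for the problem in polylogarithmic space. Table~\ref{tab} gives a comparison.
\item We prove the same type of bound for all rules assembled from the cells of a few fixed partitions (Theorem~\ref{thm1}). These include one threshold per predicted class and decision trees on a fixed number of scores.
\item For general rule classes accessed by empirical risk minimisation, we prove that the optimal regret exponent against a reactive environment is $2/3$ (Theorem~\ref{thm2}). The hard classes have only quasi-polynomial size. Thus no bound $n^{c}\,\mathrm{poly}(\log N)$ with $c<2/3$ is attainable with polynomially many oracle calls.
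\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm&Feedback&Regret&Memory\\ \hline
HIL-F \cite{hil}&full&$\sqrt{bn}$&$\min\{n,2^b\}$\\
Experts \cite{pr}&full&$\tilde O(\sqrt{2^bn/m})$&$\tilde O(m)$\\
HIL-N \cite{hil}&no-local&$b^{1/3}n^{2/3}$&$\min\{n,2^b\}$\\
Exp4 \cite{exp4}&no-local&$\sqrt{bn}$&$2^b$\\
HIL-R&no-local&$b^{3/2}\sqrt n$&$b\log^2n$\\ \hline
\end{tabular}
\caption{Orders of growth for thresholds on $b$-bit confidences ($m\le2^b$).}
\label{tab}
\end{table}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:pre} develops the data structure behind HIL-R. Sections~\ref{sec:up} and~\ref{sec:low} present the two theorems, Section~\ref{sec:comp} treats complexity, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:rel}
\textbf{\textit{Learning for HI:}} After~\cite{hil}, Al-Atat et al.~\cite{hedgehi} gave an $n^{2/3}$ bound in terms of the number of distinct confidences. Chattopadhyay et al.~\cite{lcb} obtained logarithmic, gap-dependent regret and constant time per sample. They assume independent errors whose probability is a monotone function of the confidence, and their memory is linear in the number of confidence values. Zhang et al.~\cite{multi} study hierarchies with more than two layers.

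\textbf{\textit{Apple Tasting:}} No-local feedback is the apple tasting model of Helmbold et al.~\cite{apple}. With $N$ rules, regret $O(\sqrt{n\ln N})$ is attainable~\cite{exp4,raman}. We therefore do not claim the rate $\sqrt n$ as new. These algorithms store a weight for each rule.

\textbf{\textit{Learning with Small Memory:}} For $N$ unstructured experts and full feedback, memory $m$ permits regret $\tilde O(\sqrt{Nn/m})$~\cite{pr}, which nearly matches the lower bound of~\cite{swxz}. For $N\ge n$ and polylogarithmic memory, this bound is vacuous. From~\cite{pz,pr} we take two general ideas: keep a small random pool of candidates, and improve a learner by running another on top of it. Our stacking argument is also a form of online boosting~\cite{boost}. Charging all stored items when memory is scarce goes back to Misra and Gries~\cite{mg}. The nested rents of Section~\ref{sec:pre} and their analysis are what allow a pool to work when only played decisions are observed.

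\textbf{\textit{Oracle-Efficient Learning:}} Hazan and Koren~\cite{hk} showed that an optimisation oracle does not suffice for efficient online learning in general. If the contexts are known in advance and feedback is full, it does suffice for regret $O(\sqrt{n\ln N})$~\cite{cs,relax}. For bandit feedback with known or i.i.d.\ contexts, Rakhlin and Sridharan~\cite{bistro} obtained the rate $n^{3/4}$. Syrgkanis et al.~\cite{slks} improved it to $n^{2/3}$ and asked whether $\sqrt n$ is possible; see also~\cite{bhss}. Banihashem and Hajiaghayi~\cite{bh} recently attained $\tilde O(\sqrt{n\ln N})$ for i.i.d.\ contexts that can be sampled and losses fixed before play. Theorem~\ref{thm2} gives a negative answer for known context sequences and reactive losses.

\section{System Model and Problem Statement}\label{sec:model}
In round $t=1,\dots,n$, the S-ML produces a context $x_t\in\mathcal X$. In~\cite{hil} this is the maximum softmax value $p_t$. It may also include the predicted class or further scores. Let $Y_t=1$ if the local inference is wrong and $Y_t=0$ otherwise. The L-ML is treated as the ground truth.

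\subsection*{Costs and Feedback}
After seeing $x_t$, the ED accepts ($d_t=0$) or offloads ($d_t=1$). With offloading cost $\beta\in[0,1)$, the two costs are
\[
l_t(0)=Y_t,\qquad l_t(1)=\beta .
\]
The ED observes $Y_t$ only if $d_t=1$. Subtracting $Y_t$ from both costs changes no regret and makes the cost of the chosen decision observable. So any two-armed contextual bandit algorithm applies to HI.

The environment is \emph{fixed} if the sequence $(x_t,Y_t)$ is arbitrary but chosen before play, as in~\cite{hil}. It is \emph{reactive} if the law of $Y_t$ may depend on $d_1,\dots,d_{t-1}$.

\subsection*{Problem Statement}
A rule is a map $\pi:\mathcal X\to\{0,1\}$, and the regret against it is
\[
R_n(\pi)=\E\sum_{t=1}^n\big[l_t(d_t)-l_t(\pi(x_t))\big].
\]
In a fixed environment, a bound for every $\pi$ in a class is a bound against the best rule in hindsight. We consider two ways of specifying the class.

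\emph{Cell rules.} Fix $\Delta$ partitions of $\mathcal X$. A rule has \emph{width} $u$ if $\mathcal X$ can be written as a disjoint union of cells from these partitions so that
\begin{itemize}
\item the rule is constant on each of these cells, and
\item for each partition and each decision, at most $u$ of the cells come from that partition and carry that decision.
\end{itemize}
Here the aim is memory and time nearly linear in $u\Delta$, whatever the number of cells. We assume $1\le u\le n$.

Thresholds are the main example. Put $b=\lceil\log_2(1/\lambda_{\min})\rceil+1$ and $x_t=\lfloor2^{b-1}p_t\rfloor$. Any lower bound on $\lambda_{\min}$, such as the output precision, can be used in its place. Distinct confidences receive distinct integers, so a threshold offloads a prefix of $\{0,\dots,2^b-1\}$. Take the $b+1$ partitions into dyadic intervals of equal length. A prefix is a disjoint union of at most one interval of each length, and so is its complement. Thus thresholds have $u=1$ and $\Delta=b+1$.

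\emph{General rules.} A finite class $\Pi$ is available only through an oracle. Given $w:\mathcal X\to\mathbb R$, the oracle returns the full table of a rule maximising $\sum_xw(x)\pi(x)$ over $\Pi$. Here the aim is a polynomial number of calls.

\section{Background and Preliminary Analysis}\label{sec:pre}
We begin with a simpler game. A fixed sequence of $m\le n$ pairs $(\kappa_t,z_t)$ arrives, where $\kappa_t$ is a \emph{key} and $z_t\in[-1,1]$. After seeing the key, the player may \emph{take} the round. Only then does it gain and observe $z_t$. It would like to collect the totals
\[
Z(\kappa)=\sum_{t:\kappa_t=\kappa}z_t
\]
of the best $u$ keys while storing few keys.

A walk with steps at most $1$ that ends at height $Z$ has at least $Z$ points after which it stays strictly higher. These are the ladder points of the reversed walk~\cite{feller}. A key sampled at such a point survives the rule ``keep a key while its gain is nonnegative''. To limit memory, we also charge rent to stored keys. The difficulty is that storing a good key could itself raise the rent that evicts it. Algorithm~\ref{alg1} avoids this by ordering the slots, so that each slot is affected only by the slots below it. Put
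\[
h=\lceil\log_2(2un)\rceil,\quad S=uh+1,\quad r_i=2^{\lceil i/u\rceil-h}\ \ (i\le S).
\]

\begin{algorithm}[t]
\caption{One round of the tracker with rate $q$}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Slots $1,\dots,S$, initially empty, and independent Bernoulli$(q)$ coins $C_{t,i}$.
\STATE Let $i$ be the lowest empty slot. If $C_{t,i}=1$, insert $\kappa_t$ there with credit $0$. Duplicates are allowed.
\STATE If some slot holds $\kappa_t$, take the round and add $z_t$ to the credit of the lowest such slot.
\STATE For each $i$ such that slots $1,\dots,i$ are all occupied, subtract the rent $r_i$ from the credit of slot $i$.
\STATE Empty every slot whose credit is negative.
\end{algorithmic}
\end{algorithm}

Since $r_S=2$, slot $S$ is emptied in any round in which it is filled. Hence line~1 always finds an empty slot.

\begin{lemma}\label{lem1}
Let $\Gamma$ be the total gain of the tracker and $I$ its number of insertions. Then $\E I=qm$ and $\Gamma\ge-I$. For every set $\mathcal K$ of at most $u$ keys,
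\[
2\,\E\Gamma\ \ge\ \sum_{\kappa\in\mathcal K}Z(\kappa)-\frac uq-4qm-1 .
\]
\end{lemma}
\begin{proof}
One fresh coin is consulted per round, so $\E I=qm$. Call the stay of a key in a slot a \emph{run}. The gain of a run equals its credit plus the rent it has paid, and its credit is nonnegative at the start of each of its rounds. So its gain up to any round is at least $-1$, and its final credit is at least $-3$. Let $F$ be the total rent paid. Let $\Gamma_\kappa$ and $I_\kappa$ be the gain from key $\kappa$ and the number of its insertions. Then $\Gamma\ge-I$, and
\begin{equation}\label{eq:acc}
F\le\Gamma+3I,\qquad\sum_{\kappa\in\mathcal K}(\Gamma_\kappa+I_\kappa)\le\Gamma+I .
\end{equation}

In the following definitions, the slots are inspected just after line~1. Let $a_s$ be the largest $r_i$ such that all slots below $i$ are occupied in round $s$. All those lower slots pay rent. Since $\sum_{i'<i}r_{i'}\ge u(r_i-r_1)$ and $ur_1n\le1$, we obtain
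\begin{equation}\label{eq:rent}
u\sum_{s\le m}a_s\le F+1 .
\end{equation}

Fix a key $\kappa$ and define
\begin{align*}
y_s(i)={}&z_s\one\{\kappa_s=\kappa,\text{ no slot below $i$ holds }\kappa\}\\
&-r_i\one\{\text{all slots below $i$ are occupied}\}.
\end{align*}
If slot $i$ holds $\kappa$ in round $s$, its credit changes by $y_s(i)$. The whole sequence $(y_s(i))_s$ depends only on the coins of slots below $i$.

Call $(t,i)$ an \emph{opportunity} if three conditions hold:
\begin{enumerate}
\item $\kappa_t=\kappa$, and no slot holds $\kappa$ at the start of round $t$;
\item $i$ is the lowest empty slot at the start of round $t$;
\item $\sum_{s=t}^{t'}y_s(i)\ge0$ for all $t\le t'\le m$.
\end{enumerate}
This event depends only on coins of earlier rounds and coins of lower slots, so it is independent of $C_{t,i}$. If it occurs and $C_{t,i}=1$, then slot $i$ holds $\kappa$ until the end, and there is no later opportunity. The number $O_\kappa$ of opportunities therefore satisfies $q\,\E O_\kappa\le1$.

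To count opportunities from below, consider the walk
\begin{align*}
P_t=\sum_{s\le t}\big[&z_s\one\{\kappa_s=\kappa,\ s\text{ not taken}\}\\
&-a_s-\one\{\kappa\text{ inserted in round }s\}\big].
\end{align*}
It starts at $0$ and its steps are at most $1$. For each integer $0\le g<P_m$, take the last $t\le m$ with $P_{t-1}\le g$. These rounds are distinct, and each satisfies $P_{t'}>P_{t-1}$ for all $t'\ge t$.

Consider one such $t$, and let $i$ be the lowest empty slot at its start. The step at $t$ is positive, so $\kappa_t=\kappa$ and no slot holds $\kappa$ in this round. The first term of $y_s(i)$ counts the untaken rounds of $\kappa$ and the gains of its runs in slots $i$ and above. Each such run within $[t,t']$ started after $t$ and has gained at least $-1$. The second term is at most $a_s$ in magnitude. Hence
\[
\sum_{s=t}^{t'}y_s(i)\ge P_{t'}-P_{t-1}>0,
\]
and $(t,i)$ is an opportunity. This proves $P_m\le O_\kappa$, and so
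\[
Z(\kappa)\le O_\kappa+\sum_sa_s+I_\kappa+\Gamma_\kappa .
\]
Summing over $\mathcal K$ and using \eqref{eq:acc} and \eqref{eq:rent} gives
\[
\sum_{\kappa\in\mathcal K}Z(\kappa)\le\sum_{\kappa\in\mathcal K}O_\kappa+2\Gamma+4I+1 .
\]
Taking expectations completes the proof.
\end{proof}

\section{Thresholds and Cell Rules}\label{sec:up}
One tracker handles one partition and one decision. A rule uses several partitions, whose cells overlap. HIL-R therefore stacks $J$ layers, each correcting the layer beneath it. Set
\begin{gather*}
\alpha=\frac1{4\Delta},\qquad\rho=1-\alpha,\qquad J=\Big\lceil\frac{\ln n}\alpha\Big\rceil+1,\qquad w_0=\rho^J,\\
w_j=\alpha\rho^{J-j},\quad q_j=\min\Big\{1,\sqrt{\frac u{w_jn}}\Big\}\quad(1\le j\le J).
\end{gather*}
The weights $w_0,\dots,w_J$ sum to one.

Layer $j$ has a random partition $\nu_j$, a random decision $e_j$, and a tracker whose keys are the cells of $\nu_j$. Its \emph{proposal} $d_t^j$ is $e_j$ if the tracker holds the cell of $x_t$ at the start of round $t$. Otherwise it is $d_t^{j-1}$, where $d_t^0=0$. The gain offered to the tracker is
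\begin{equation}\label{eq:z}
z_t^j=l_t(d_t^{j-1})-l_t(e_j).
\end{equation}
Each round is assigned to one layer, and only that layer is updated. Low layers may have large regret, so they are selected rarely. Algorithm~\ref{alg2} gives the details.

\begin{algorithm}[t]
\caption{The HIL-R algorithm}\label{alg2}
\begin{algorithmic}[1]
\STATE For each $1\le j\le J$, draw $(\nu_j,e_j)$ independently and uniformly from the $2\Delta$ pairs, and create an empty tracker with rate $q_j$.
\FOR{$t=1,\dots,n$}
\STATE Observe $x_t$. Draw $j=j_t$ with probability $w_j$.
\IF{$j=0$}
\STATE Accept.
\ELSE
\STATE Compute $d_t^{j-1}$. Give the $\nu_j$-cell of $x_t$ to tracker $j$, which decides whether to take the round.
\STATE Offload if $d_t^{j-1}=1$, or if $e_j=1$ and the tracker takes the round. Otherwise accept.
\STATE Complete the round of tracker $j$ with gain $z_t^j$.
\ENDIF
\ENDFOR
\end{algorithmic}
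\end{algorithm}

The algorithm respects no-local feedback. If $d_t^{j-1}=e_j$, then $z_t^j=0$. If they differ and the tracker takes the round, then the sample is offloaded and $z_t^j$ is observed.

\begin{theorem}\label{thm1}
In every fixed environment and for every rule $\pi$ of width $u$, HIL-R satisfies
\[
R_n(\pi)\le162\,\Delta^{3/2}\sqrt{un}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{corollary}\label{cor1}
For $b$-bit scores, HIL-R has regret
\begin{enumerate}
\item $O(b^{3/2}\sqrt n)$ against the best threshold;
\item $O(b^{3/2}\sqrt{cn})$ against the best choice of one threshold for each of $c$ predicted classes;
\item $O((b+1)^{3d/2}\sqrt{2^d\ell n})$ against the best tree with $\ell$ leaves whose nodes compare one of $d$ scores with a constant.
\end{enumerate}
\end{corollary}
\begin{proof}
The first case has $u=1$ and $\Delta=b+1$. For the second, pair each dyadic interval with a class, which gives $u=c$. For the third, use the $(b+1)^d$ partitions into dyadic boxes of a given shape. An interval splits into at most two dyadic intervals of each length. So each leaf uses at most $2^d$ boxes of each shape, and $u=2^d\ell$. If $u>n$, the bounds are trivial.
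\end{proof}

\paragraph*{\textbf{Remarks}}
\begin{enumerate}
\item The first bound is optimal up to a factor $O(b)$. For $\beta=1/2$ we have $l_t(d)=\frac12\one\{d\ne Y_t\}+\frac12Y_t$, and $b$-bit thresholds have Littlestone dimension $b$. By~\cite{bps}, for $n\ge b$ every algorithm has worst-case regret $\Omega(\sqrt{bn})$, even with full feedback.
\item The proof uses only that $|z_t^j|\le1$ and that offloading reveals both costs. It therefore covers any fixed sequence of offloading costs $\beta_t\in[0,1]$ that are revealed on offloading.
\item If $n$ is unknown, restarting with doubling horizons loses a constant factor.
\end{enumerate}

\section{General Rules}\label{sec:low}
HIL-R exploits the form of the rules. For a general class, one might hope to use an offline training routine instead. The next theorem shows that this cannot give square-root regret in reactive environments, however good the routine is.

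\begin{theorem}\label{thm2}
Let $\beta=1/2$ and $0<\delta\le1/6$. For all sufficiently large $n$, there is a sequence $x_1,\dots,x_n$ with the following property. Take any randomised algorithm that knows this sequence and makes at most $n^{\ln n}$ oracle calls. Then there are a class $\Pi$ with $\ln|\Pi|\le(\ln n)^{1/\delta}$, an exact deterministic oracle for $\Pi$, a rule $\pi^*\in\Pi$, and a reactive environment such that
\[
R_n(\pi^*)\ge n^{2/3-\delta}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}, which uses two lemmas from Appendix~\ref{appB}.
\end{proof}

The class is built in stages. Each stage contains a random code on the contexts still to come, and this code is large enough to outscore all later stages on any query the algorithm can find. Variation confined to a random $1/k$ fraction of the contexts can be masked in this way using only an $O(1/k)$ fraction of its entropy. So nearly $k$ successive stages can each hide $k$ parallel copies of the whole construction. Under recursion, the numbers of stages multiply while the entropies only add.

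The result is about $n^{1/3}$ time windows, each containing about $n^{1/3}$ indistinguishable candidates that last about $n^{1/3}$ rounds. Checking all the candidates and missing the right one are then equally expensive.

\begin{corollary}\label{cor2}
For known context sequences and reactive environments, the least $c$ for which polynomially many oracle calls can guarantee regret $n^c\,\mathrm{poly}(\log n,\log|\Pi|)$ is $c=2/3$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm2} with $\delta<2/3-c$ excludes $c<2/3$. For known contexts and two actions, the algorithm of~\cite{slks} has regret $O(n^{2/3}\ln^{1/3}|\Pi|)$ with three calls per round. It is stated there for fixed costs. Its one-step admissibility inequality holds for every history and every cost vector, and its cost estimates are conditionally unbiased. The same bound on $R_n(\pi)$ therefore holds for each $\pi$ in reactive environments.
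\end{proof}

Both restrictions on the learner are needed for this barrier. Regret $O(\sqrt{n\ln|\Pi|})$ is attained by Exp4 if computation is unlimited~\cite{exp4}. It is also attained with a constant number of calls per round if feedback is full~\cite{relax}.

\section{Algorithm Implementation and Computational Complexity}\label{sec:comp}
Let a word hold a cell name, the number $\beta$, or an integer of $O(\log n)$ bits. We count finding a cell name and drawing a biased coin as single operations. For thresholds, a cell name is a bit prefix of $x_t$.

\begin{proposition}
HIL-R uses $O(u\Delta\log^2n)$ words and $O(u\Delta\log^2n)$ operations per sample. For thresholds, both are $O(b\log^2n)$.
\end{proposition}
\begin{proof}
There are $J=O(\Delta\log n)$ trackers with $S=O(u\log n)$ slots each. A credit has the form $A2^{-h}+B\beta$ for integers $A,B$ of $O(\log n)$ bits, so it is stored exactly in $O(1)$ words. One scan of the slots gives $d_t^{j-1}$, and updating one tracker takes $O(S)$ operations. Coins are drawn when needed and are not stored.
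\end{proof}

\section{Conclusion}\label{sec:con}
For thresholds and other cell rules, an ED with no local feedback and little memory can match the optimal square-root regret up to logarithmic factors. For general rules accessed through an oracle, the exponent $2/3$ is unavoidable in reactive environments, even for classes of quasi-polynomial size.

The two theorems concern different environments. Theorem~\ref{thm1} needs a fixed sequence. Theorem~\ref{thm2} needs reactive errors, and we do not determine the optimal oracle-efficient exponent for fixed errors. We also leave open the factor $b$ between the upper and lower bounds for thresholds. Our results are theoretical, and the constant in Theorem~\ref{thm1} is too large to predict performance on a few thousand samples.

\appendices
\section{Proof of Theorem~\ref{thm1}}\label{appA}
Fix $\pi$ and a decomposition of width $u$. Let
\[
V_j=\E\sum_t\big[l_t(d_t^j)-l_t(\pi(x_t))\big]
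\]
be the regret of the proposals of layer $j$ over all $n$ rounds. Clearly $|V_j|\le n$. Let $\Gamma_j$ and $I_j$ be the gain and the number of insertions of tracker $j$, so that $\E I_j=q_jw_jn$.

\textbf{Step 1: Each layer contracts the regret.} We claim that
\begin{equation}\label{eq:con}
V_j\le\rho V_{j-1}+4\sqrt{un/w_j}.
\end{equation}
If $w_jn<u$, the last term exceeds $4n$ and the claim is trivial. Assume then that $w_jn\ge u$.

Condition on all pairs $(\nu_i,e_i)$, all indices $j_t$, and the coins of the trackers below $j$. No layer influences the state of a lower layer. So the input to tracker $j$ is now a fixed sequence, and its own coins remain independent.

Let $\mathcal K_j$ be the set of cells in the decomposition that come from $\nu_j$ and carry the decision $e_j$. Put
\[
Z_j=\sum_tz_t^j\one\{x_t\text{ lies in a cell of }\mathcal K_j\}.
\]
The pair $(\nu_j,e_j)$ is uniform and independent of the proposals $d_t^{j-1}$. Each $x_t$ lies in exactly one cell of the decomposition. Hence $\E Z_j=V_{j-1}/(2\Delta)$ by \eqref{eq:z}.

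The index $j_t$ is independent of the state at the start of round $t$, and this state determines the $t$-th term of $Z_j$. Restricting the sum to rounds with $j_t=j$ thus multiplies its expectation by $w_j$. Applying Lemma~\ref{lem1} and removing the conditioning gives
\[
2\,\E\Gamma_j\ge\frac{w_jV_{j-1}}{2\Delta}-\frac u{q_j}-4q_jw_jn-1 .
\]
In any of its rounds without an insertion, the tracker gains exactly $l_t(d_t^{j-1})-l_t(d_t^j)$. An insertion changes the gain in that round by at most $1$. Therefore
\[
\E\Gamma_j\le w_j(V_{j-1}-V_j)+q_jw_jn .
\]
Since $u/q_j=q_jw_jn=\sqrt{uw_jn}\ge1$, the last two displays imply \eqref{eq:con}.

\textbf{Step 2: Solving the recursion.} We have $w_i=\rho^{j-i}w_j$ for $1\le i\le j$. Also $1-\sqrt\rho\ge\alpha/2$ and $\rho\ge3/4$. Hence
\begin{align}
V_{j-1}&\le\rho^{j-1}n+4\sqrt{\frac{un}{\rho w_j}}\sum_{g\ge0}\rho^{g/2}\nonumber\\
&\le\rho^{j-1}n+\frac{9.5}\alpha\sqrt{\frac{un}{w_j}}.\label{eq:V}
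\end{align}

\textbf{Step 3: The cost actually paid.} Consider the rounds with $j_t=j\ge1$. If $e_j=0$, the algorithm plays $d_t^{j-1}$ in them. If $e_j=1$, its total cost in them is that of $d_t^{j-1}$ minus $\Gamma_j$. As $\Gamma_j\ge-I_j$, these rounds contribute at most
\[
w_jV_{j-1}+q_jw_jn\le w_jV_{j-1}+\sqrt{uw_jn}
\]
to the regret. The rounds with $j_t=0$ contribute at most $w_0n\le1$.

Finally, $\rho^{J-1}\le1/n$ and $\sum_{j\ge1}\sqrt{w_j}\le2/\sqrt\alpha$. With \eqref{eq:V} and $\alpha\le1/4$, this yields
\begin{align*}
R_n(\pi)&\le1+J\alpha+\frac{10}\alpha\sqrt{un}\sum_{j\ge1}\sqrt{w_j}\\
&\le\tfrac32+\ln n+160\,\Delta^{3/2}\sqrt{un}.
\end{align*}
The theorem follows from $\frac32+\ln n\le2\sqrt n$.\hfill$\square$

\section{Two Lemmas on Random Signs}\label{appB}
Write $\psi(w)=\sum_i\ln\cosh w_i$. For a uniform sign vector $\sigma$, we have $\E e^{\langle w,\sigma\rangle}=e^{\psi(w)}$. The first lemma is a reverse Chernoff bound, proved by the usual exponential tilting.

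\begin{lemma}\label{lem2}
Let $g\ge9$ and $a<\|w\|_1$, and suppose that $\P(\langle w,\sigma\rangle>a)\le e^{-g}$. Then, for some $\mu>0$,
\[
\mu a\ge\psi(\mu w)+g-4\sqrt g-1 .
\]
\end{lemma}
\begin{proof}
Let $s$ be the size of the support of $w$. The tail probability is at least $2^{-s}$, so $s\ln2\ge g$. Define
\[
f(y)=y\tanh y-\ln\cosh y=\int_0^{|y|}\frac{v\,dv}{\cosh^2v}\ge\frac{y^2}{2\cosh^2y}.
\]
The sum $\sum_if(\mu w_i)$ is continuous in $\mu$, vanishes at $0$, and tends to $s\ln2$. Choose $\mu>0$ so that it equals $g'=g-2\sqrt g-1$.

Let $X=\mu\langle w,\sigma\rangle$, and tilt the law of $\sigma$ by the density $e^{X-\psi(\mu w)}$. Under the tilted law, $X$ has mean $\bar X=\psi(\mu w)+g'$ and variance
\[
\sum_i\frac{(\mu w_i)^2}{\cosh^2(\mu w_i)}\le2g .
\]
By Chebyshev's inequality, $|X-\bar X|<2\sqrt g$ has tilted probability at least $1/2$. Undoing the tilt,
\[
\P(X>\bar X-2\sqrt g)\ge\tfrac12e^{-g'-2\sqrt g}>e^{-g}.
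\]
Hence $\mu a>\bar X-2\sqrt g$, as claimed.
\end{proof}

\begin{lemma}\label{lem3}
Let $k\ge5$. Give each coordinate an independent uniform colour in $\{1,\dots,k\}$ and an independent uniform default sign. For each colour $c$, let $\Pi_c$ be a list of at most $e^H$ sign vectors on the coordinates of that colour. Assume that, given the colours, the lists are independent of the defaults and each entry is marginally uniform. Let $B$ consist of the vectors that, for some $c$, agree with an entry of $\Pi_c$ on colour $c$ and with the defaults elsewhere. Then for fixed $w$ and $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,
\[
\max_{\pi\in B}\langle w,\pi\rangle\le\psi(w)+\frac{10H}k+2\ln k+2\Lambda .
\]
\end{lemma}
\begin{proof}
Put $\theta=5/k\le1$. We first show that for $y\ge0$,
\begin{equation}\label{eq:cosh}
\Big(1-\frac1k\Big)\cosh y+\frac1k\cosh^\theta\frac y\theta\le\sqrt{\cosh2y}.
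\end{equation}
Let $T=\cosh^\theta(y/\theta)/\cosh y$. Then $T\le e^y/\cosh y\le2$ and $\ln T\le y^2/(2\theta)$. Since $T-1\le2\ln T$ on $[1,2]$,
\[
\frac{T-1}k\le\frac{\min\{1,y^2\}}5\le(\sqrt2-1)\tanh^2y .
\]
The last step uses $\tanh y\ge\tanh(1)\min\{1,y\}$. The right-hand side is at most $\sqrt{1+\tanh^2y}-1$. Adding $1$ and multiplying by $\cosh y$ gives \eqref{eq:cosh}.

Given the colours, Jensen's inequality yields
\[
\E\exp\Big(\tfrac12\max_{\pi\in\Pi_c}\langle w,\pi\rangle\Big)\le\Big(e^H\prod_{i\text{ of colour }c}\cosh\frac{w_i}{2\theta}\Big)^\theta .
\]
Every other coordinate contributes a factor $\cosh(w_i/2)$ through its default. Now average over the colours, apply \eqref{eq:cosh} with $y=|w_i|/2$, and sum over $c$. This gives
\[
\E\exp\Big(\tfrac12\max_{\pi\in B}\langle w,\pi\rangle\Big)\le k\,e^{\theta H+\psi(w)/2}.
\]
Markov's inequality completes the proof.
\end{proof}

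\section{Proof of Theorem~\ref{thm2}}\label{appC}
We write rules as sign vectors, with $+1$ for offloading. This does not change the maximisers of a query. We construct a random instance and bound its average regret from below.

\textbf{Step 1: Parameters.} Put
\begin{gather*}
D=\Big\lfloor\frac{\delta\ln n}{\ln\ln n}\Big\rfloor,\qquad M=\Big\lfloor\Big(\frac{n^{1/D}}{(40D)^2}\Big)^{1/3}\Big\rfloor,\\
k=40DM,\qquad\Lambda=\ln^2n+3\ln n .
\end{gather*}
Let $G$ be the least number with $G\ge\max\{512DM,20\Lambda\}$ for which $e^G$ is an integer, and let $H=2DMG$.

For large $n$, we have $M\ge2$ and $M^Dk^{2D}\le n$. Moreover, $DM\le(\ln n)^{1/(3\delta)+1/3+o(1)}$ and $H=O((DM)^2+DM\ln^2n)$. As $\delta\le1/6$, it follows that $H\le(\ln n)^{1/\delta}$. We also have
\begin{equation}\label{eq:size}
(Mk/2)^D\ge\frac{n^{2/3}}{(8(40D)^{1/3})^D}\ge n^{2/3-\delta/3-o(1)}.
\end{equation}
Finally, $10H/k=G/2$, $4\sqrt H\le G/4$, and $2\ln k+3\ln n+1\le2\Lambda$. Therefore
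\begin{equation}\label{eq:gap}
G\ge\frac{10H}k+2\ln k+3\Lambda+3\ln n+4\sqrt H+1 .
\end{equation}

There are $M^D$ consecutive \emph{windows}, each with $k^D$ contexts of its own. Each context is presented $k^D$ times in a row. Any remaining rounds repeat the last context with independent fair labels. They contribute zero expected regret, and we ignore them.

\textbf{Step 2: The class.} We use a tree of depth $D$. A node $v$ at depth $j$ has an interval $I_v$ of $M^{D-j}$ windows and a set $U_v$ of contexts in that interval. The root has all windows and all contexts.

At an inner node, split $I_v$ into $M$ equal consecutive parts $I_{v,1},\dots,I_{v,M}$. Attach the following independent random objects to part $I_{v,r}$:
\begin{itemize}
\item a uniform colour in $\{1,\dots,k\}$ and a uniform default sign for each context of $I_{v,r}$;
\item a \emph{code} $C_{v,r}$ of $e^{(M-r)G}$ independent uniform sign vectors on the contexts of the later parts $I_{v,r+1},\dots,I_{v,M}$;
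\item a uniform \emph{secret colour} $c_{v,r}$.
\end{itemize}
The child $(v,r,c)$ has interval $I_{v,r}$. Its set consists of the contexts of $U_v\cap I_{v,r}$ with colour $c$.

To the window of each leaf $v$, attach an independent uniform sign vector and a fair \emph{secret bit}. The list $\Pi_v$ has two entries: this vector restricted to $U_v$, and the same vector with the sign of the first context of $U_v$ flipped. The secret bit selects one of them as $\pi_v^*$. If $U_v$ is empty, both entries are the empty vector.

For an inner node, let $B_{v,r}$ be the list on $U_v\cap I_{v,r}$ formed as in Lemma~\ref{lem3} from the lists $\Pi_{(v,r,c)}$. Let $\pi^*_{v,r}$ be its entry given by the colour $c_{v,r}$ and the vector $\pi^*_{(v,r,c_{v,r})}$. Define \emph{stage} $r$ of $v$ as
\begin{equation}\label{eq:stage}
\{\pi^*_{v,1}\}\times\dots\times\{\pi^*_{v,r-1}\}\times B_{v,r}\times C_{v,r},
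\end{equation}
with the code restricted to $U_v$. Let $\Pi_v$ list all $M$ stages. The concatenation $\pi_v^*$ of $\pi^*_{v,1},\dots,\pi^*_{v,M}$ belongs to stage $M$. At the root, this defines $\Pi$ and $\pi^*$.

Each level multiplies the length of the list by at most $Mke^{(M-1)G}\le e^{MG}$. So every $\Pi_v$ has at most $2e^{DMG}\le e^H$ entries. Given all colours and secrets, each entry is assembled from independent uniform signs on disjoint sets. It is therefore uniform on $\{\pm1\}^{U_v}$.

\textbf{Step 3: The environment.} Each context belongs to exactly one leaf. Call it \emph{live} if it is the first context of that leaf and all $D$ of its default signs along the path to the leaf are $-1$. For a live $x$ with leaf $v$, let $\xi_x=\pi_v^*(x)$. Then $\pi^*(x)=+1$ exactly when $\xi_x=+1$ and all $D$ secret colours on the path match the colours of $x$.

The labels are drawn with fresh coins. Consider a round of a live context $x$ that the algorithm has not offloaded in any earlier round. If $\xi_x=-1$, set $Y_t=0$. If $\xi_x=+1$, let $Y_t$ be Bernoulli$(3/4)$. In all other rounds, let $Y_t$ be Bernoulli$(1/2)$.

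\textbf{Step 4: The real and ideal oracles.} Fix a window $\tau$. Call $v$ \emph{active} if $I_v$ contains $\tau$. We define a visible list $\Pi_v(\tau)$ for each active node. At a leaf it is $\Pi_v$. At an inner node with $\tau$ in $I_{v,r}$, it consists of the stages before $r$, together with stage $r$ built from the visible lists of the children. At the root, this gives increasing classes $\Pi(1)\subseteq\dots\subseteq\Pi(M^D)=\Pi$.

The real oracle finds the first of these classes that contains a maximiser over $\Pi$, and returns its lexicographically first maximiser. It is exact, deterministic, and independent of the time of the call. During window $\tau$, the \emph{ideal} oracle does the same for maximisers over $\Pi(\tau)$. The two answers agree whenever the maxima over $\Pi$ and $\Pi(\tau)$ are equal.

Let $\mathcal F_\tau$ comprise the following data:
\begin{itemize}
\item all non-secret objects attached to intervals that have begun by window $\tau$;
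\item all secrets attached to intervals that ended before $\tau$.
\end{itemize}
These data determine $\Pi(1),\dots,\Pi(\tau)$. In the run with the ideal oracle, everything through window $\tau$ is thus determined by $\mathcal F_\tau$, the secret bits of that window, the label coins, and the algorithm's coins. All of these are independent of the objects attached to intervals that begin later. They are also independent of the secret colours of the parts containing $\tau$.

\textbf{Step 5: The oracles agree with high probability.} Call a code with $N'$ words \emph{good} if it meets every open halfspace of its sign cube that has uniform measure at least $n^3/N'$. There are at most $n$ codes with $r<M$. Each cube has dimension less than $n$, and hence at most $2^{n^2}$ halfspaces~\cite{cover}. So all these codes are good except with probability $n2^{n^2}e^{-n^3}\le n^{-2}$.

Consider a query $w$ made in window $\tau$ of the ideal run. Condition on the data that determine the run through this window. Let $v$ be an active inner node with $\tau$ in $I_{v,r}$ and $r<M$, and suppose that $C_{v,r}$ is good. Let $U'$ be the portion of $U_v$ in the later parts. It is fixed by the conditioning. We claim that, except with probability $2Me^{-\Lambda}$,
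\begin{equation}\label{eq:hide}
\langle w,\pi\rangle_{U'}\le a:=\max_{\sigma\in C_{v,r}}\langle w,\sigma\rangle_{U'}
\end{equation}
for every $\pi$ in every stage $r'>r$ of $v$.

To prove this, restrict $w$ to $U'$. If $a=\|w\|_1$, the claim is immediate. Otherwise, note that the good code misses the halfspace $\{\langle w,\sigma\rangle>a\}$. Its measure is thus less than $e^{-g}$, where $g=(M-r)G-3\ln n\in[9,H]$. By Lemma~\ref{lem2}, after multiplying $w$ and $a$ by a common positive factor,
\begin{equation}\label{eq:a}
a\ge\psi(w)+(M-r)G-3\ln n-4\sqrt H-1 .
\end{equation}

The objects attached to later parts are independent of the conditioning, so Lemma~\ref{lem3} applies to each $B_{v,r'}$ with $r'>r$. By Markov's inequality, the maximum over the code $C_{v,r'}$ is at most $\psi(w')+(M-r')G+\Lambda$, except with probability $e^{-\Lambda}$. Here $w'$ is the restriction of $w$ to the coordinates of that code.

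Suppose that all these bounds, at most $2M$ in number, hold. On $U'$, a member of stage $r'$ is a concatenation of entries of $B_{v,r+1},\dots,B_{v,r'}$ and a word of $C_{v,r'}$. Since $\psi$ adds over disjoint sets of coordinates, its value is at most
\begin{multline*}
\psi(w)+(r'-r)\Big(\frac{10H}k+2\ln k+2\Lambda\Big)\\+(M-r')G+\Lambda .
\end{multline*}
By \eqref{eq:gap} and \eqref{eq:a}, this is at most $a$. This proves \eqref{eq:hide}.

Now suppose that \eqref{eq:hide} holds at every active inner node that has a later stage. We show by induction from the leaves that the query has the same maximum over $\Pi_v$ and $\Pi_v(\tau)$ for all active $v$. Earlier stages are visible. The maximum over the current stage $r$ is visible by the induction hypothesis for the children. A member of a later stage agrees with $\pi^*_{v,1},\dots,\pi^*_{v,r}$ on the first $r$ parts, and $\pi^*_{v,r}\in B_{v,r}$. Replacing the rest of it by the best word of $C_{v,r}$ gives a member of stage $r$. By \eqref{eq:hide}, this does not decrease its value. The induction is complete.

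There are at most $k^D$ active inner nodes, and $2Mk^D\le n$. Take a union bound over these nodes and over at most $n^{\ln n}$ queries, and add the probability that some code is not good. With the same coins, the real and ideal runs then coincide except with probability $2n^{-2}$. Each round has regret in $[-1/2,1/2]$, so the expected regrets of the two runs differ by at most $1$.

\textbf{Step 6: Regret of the ideal run.} The regret in round $t$ is
\[
\big(\one\{\pi^*(x_t)=+1\}-d_t\big)\big(Y_t-\tfrac12\big).
\]
Rounds with fair labels contribute zero in expectation.

Condition on $\mathcal F_\tau$, and let $x$ be a live context of window $\tau$. Write $s=k^D$. Let $T\in\{1,\dots,s,\infty\}$ be the first presentation of $x$ at which the algorithm offloads. Accepting gives no feedback, and no other context's labels depend on the secret bit of the leaf of $x$. So $\xi_x$ is a fair sign independent of $T$. The event that all $D$ secret colours match the colours of $x$ has probability $1/s$. By Step~4, it is independent of $\xi_x$ and of the run through window $\tau$.

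If the algorithm offloads $x$, the first label it sees has mean $3/8$. The expected regret on $x$ is therefore
\[
\frac1s\cdot\frac12\cdot\frac14\,\E\min\{T,s\}+\Big(\frac12-\frac38\Big)\P(T\le s).
\]
This is at least $\frac18\P(T=\infty)+\frac18\P(T\le s)=\frac18$.

In each window, $k^D$ contexts fall independently and uniformly into $k^D$ leaves. On average, at least half of the leaves are nonempty. The first context of a nonempty leaf is live with probability $2^{-D}$. Summing over the $M^D$ windows, the average regret of the real run is at least
\[
\frac1{16}\Big(\frac{Mk}2\Big)^D-1 .
\]
By \eqref{eq:size}, this exceeds $n^{2/3-\delta}$ for large $n$. Some realisation of the objects in Step~2 attains at least this average. It defines the required class, oracle, rule and environment.\hfill$\square$

\end{document}
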